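\documentclass{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Approximate EFX Allocations for Subadditive and Submodular Chores: Improved Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how closely envy-freeness up to any item (EFX) can be approximated when $m$ indivisible chores are divided among $n$ agents. Afshinmehr, Ansaripour, Danaei and Mehlhorn obtained 2-EFX allocations for three agents with subadditive costs, and for any number of such agents who agree on the order of the $n-1$ most costly chores. For additive ratio-bounded costs they obtained a factor that tends to 1 as $m/n$ grows. We prove a limit on improving each of these results.

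For three subadditive agents, no factor below $\sqrt2$ can be guaranteed; the previous lower bound was $2^{1/3}$. Our bound is tight if each agent's costs for nonempty bundles lie within a factor 2 of one another. For sufficiently many submodular agents, no factor below $4/3$ can be guaranteed, even if all single chores cost the same; the previous lower bound was less than $1.11$. In the same setting, a lower bound of $8/7$ holds however large $m/n$ is. Finally, for every fixed $k$ and sufficiently many subadditive agents with identical orderings, the factor 2 is optimal even for envy-freeness up to any $k$ chores. This was previously known only for $k=1$.
\end{abstract}

\section{Introduction}

\subsection{Background}

An allocation is envy-free if every agent likes her own bundle at least as much as any other. With indivisible items this is often impossible, so one asks that envy disappear once an item is removed. If the item may be chosen favorably, the resulting notion is called EF1, and it can be achieved for all monotone preferences over goods \citep{LMMS04} or chores \citep{BSV21}. If every choice of the item must work, the notion is called EFX \citep{CKMPSW19}. EFX allocations are now known to fail to exist, and the question has become which multiplicative approximation each class of preferences admits.

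\subsection{Approximate EFX for Goods}

Subadditive valuations always admit a $1/2$-EFX allocation of goods \citep{PR20}. Exact EFX can fail already for three agents \citep{AMM26}. \citet{MS26} turned a counterexample into an approximation barrier by placing its finitely many values on a geometric scale whose ends differ by a factor of 2. Any such scale makes the valuations subadditive, and a counterexample with fewer values gives a stronger barrier.

\subsection{Approximate EFX for Chores}

For chores, approximation factors are at least 1, and smaller is better. \citet{CS24} showed that no finite factor is possible for three agents with general monotone costs. For additive costs, 2-EFX allocations always exist \citep{GM26}, while exact EFX fails from four agents on \citep{HT26}. \citet{QFLLC26} gave an additive instance with four agents whose best factor lies between $1.10$ and $1.11$.

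Our starting point is the work of \citet{AADM24}. They compute 2-EFX allocations in polynomial time for three subadditive agents, and for $n$ subadditive agents who agree on the order of the $n-1$ most costly chores. For additive agents whose single-chore costs differ by a factor of at most $\rho$, they achieve the factor $1+\frac{\rho-1}{\lceil m/n\rceil-1}$.

The closest work to ours is that of \citet{Chr26}. For three agents, he proves lower bounds of $2^{1/3}$ for subadditive costs and $20/19$ for submodular costs. The first comes from a counterexample with four cost values and the rescaling described above. He also rules out every factor below 2 for 255 agents with XOS costs, using cost functions that \citet{LLTZ26} introduced to disprove exact EFX. All single chores cost 1 in that instance, so the factor 2 for identical orderings is already known to be tight for EFX with many agents.

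\subsection{Our Contribution}

\paragraph{Three Subadditive Agents.} We construct an instance with three subadditive agents and 68 chores that has no $\alpha$-EFX allocation for any $\alpha<\sqrt2$ (Theorem~\ref{thm:three}). This raises the lower bound from about $1.26$ to about $1.41$. Even under the promise that an exact EFX allocation exists, finding an $\alpha$-EFX allocation with $\alpha<\sqrt2$ takes exponentially many value queries (Corollary~\ref{cor:queries}). Conversely, a $\sqrt2$-EFX allocation can be found in polynomial time whenever each agent's costs for nonempty bundles lie within a factor 2 of one another (Theorem~\ref{thm:upper}). So no rescaled counterexample can give a better bound. For unrestricted subadditive costs we do not close the gap between $\sqrt2$ and 2.

\paragraph{Identical Orderings.} One might hope to get below the factor 2 by letting an agent drop any $k$ chores instead of one (EF$k$X). We show that for every fixed $k$ this fails for sufficiently many XOS agents with identical orderings, so that 2 is the optimal factor for every $k$ (Corollary~\ref{cor:efkx}). In our instances, any factor below 2 requires leaving $n-O_k(\log n)$ chores unallocated (Theorem~\ref{thm:efkx}).

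\paragraph{Submodular and Ratio-Bounded Costs.} For every $\alpha<4/3$ and all sufficiently large $n$, there is a submodular instance with no $\alpha$-EFX allocation in which all single chores cost the same (Theorem~\ref{thm:sub}). The largest earlier bound for submodular costs that we know of is the additive one of \citet{QFLLC26}. For $\rho$-ratio-bounded submodular costs and sufficiently many agents, we prove a lower bound of $\frac{8\rho}{6\rho+1}\ge\frac87$ for every $m\ge 3n$ (Theorem~\ref{thm:ratio}). Thus the convergence to exact EFX in the ratio-bounded theorem of \citet{AADM24} does not extend from additive to submodular costs.

\paragraph{Relation to Earlier Techniques.} The three-agent bound applies the rescaling of \citet{MS26} and \citet{Chr26} to a new counterexample with only three cost values. Its labeling of sets is a polychromatic coloring obtained in the manner of \citet{EL75}. The matching upper bound uses the lone-divider method with envy-free matchings \citep{AS22}, in the spirit of the existence proof for epistemic EFX of \citet{AR25}. Sections~\ref{sec:efkx} and~\ref{sec:sub} build on the scheme of \citet{LLTZ26} and \citet{Chr26}, in which each agent splits $3n-1$ chores into two classes. We replace the coding-theoretic expansion lemma of \citet{Chr26} by a random construction. It allows any number of classes, and it leaves room for only $O(\log n)$ large bundles. The latter property is what lets us reach $4/3$ with submodular costs.

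\section{Preliminaries}

There are agents $[n]=\{1,\dots,n\}$ and chores $[m]$. Agent $i$ has a cost function $C_i:2^{[m]}\to\mathbb R_{\ge0}$. Throughout, $C_i(\emptyset)=0$ and $C_i$ is monotone, that is, $C_i(S)\le C_i(T)$ for $S\subseteq T$. We drop the braces around single chores. A \emph{value query} returns $C_i(S)$ for a chosen $i$ and $S$. A \emph{partial allocation} is a tuple $X=(X_1,\dots,X_n)$ of pairwise disjoint sets of chores. It is an \emph{allocation} if these sets cover $[m]$. A $t$-set is a set with $t$ elements.

\begin{definition}[$\alpha$-EFX and $\alpha$-EF$k$X]
Let $\alpha\ge1$ and let $k\ge 1$ be an integer. A partial allocation $X$ is \emph{$\alpha$-EF$k$X} if
\[
C_i(X_i\setminus D)\le\alpha\, C_i(X_j)
\]
for all agents $i\ne j$ and all $D\subseteq X_i$ with $|D|=k$. For $k=1$ we say \emph{$\alpha$-EFX}, and we omit $\alpha$ when $\alpha=1$.
\end{definition}

By monotonicity, $\alpha$-EFX implies $\alpha$-EF$k$X for every $k$.

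\begin{definition}[Cost functions]
A cost function $C$ is
\begin{itemize}
\item \emph{subadditive} if $C(S\cup T)\le C(S)+C(T)$ for all $S,T$;
\item \emph{XOS} if it is a maximum of nonnegative additive functions;
\item \emph{submodular} if the marginal cost $C(S\cup c)-C(S)$ of a chore $c\notin S$ never increases when another chore is added to $S$;
\item \emph{$\rho$-ratio-bounded} if $0<C(c)\le\rho\, C(c')$ for all chores $c,c'$.
\end{itemize}
An instance has \emph{identical ordering (IDO)} if all agents rank the single chores in the same strict order. It is \emph{$(n-1)$-partial-IDO} if their strict rankings agree on the $n-1$ most costly positions.
\end{definition}

Submodular functions are XOS, and XOS functions are subadditive. We compare our bounds with the following guarantees.

\begin{theorem}[\citealp{AADM24}]\label{thm:source}
A 2-EFX allocation exists for three agents with subadditive costs, and for $n$ agents with subadditive $(n-1)$-partial-IDO costs. For additive $\rho$-ratio-bounded costs and $m>n$, a $\bigl(1+\frac{\rho-1}{\lceil m/n\rceil-1}\bigr)$-EFX allocation exists.
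\end{theorem}

\paragraph{Ties.} Our instances contain many ties, but the nonexistence results do not depend on them. Appendix~\ref{app} shows that every 1-ratio-bounded counterexample can be perturbed into an IDO counterexample without ties.

\paragraph{The local lemma.} We use the symmetric form of the lemma of \citet{EL75}; see \citet[Corollary 5.1.2]{AS16}.

\begin{lemma}\label{lem:lll}
Consider finitely many events, each of probability at most $p$. Suppose that each is mutually independent of all but at most $d$ of the others. If $ep(d+1)\le1$, then with positive probability none of them occurs.
\end{lemma}

\section{A $\sqrt2$ Lower Bound for Three Agents with Subadditive Cost Functions}\label{sec:three}

In this section we prove the lower bound for three agents, deduce a bound on value queries, and show that $\sqrt2$ is optimal for the type of cost function that we use. The construction works for every $n\ge3$.

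\begin{theorem}\label{thm:three}
For every $n\ge3$ there is an instance with $n$ agents and subadditive cost functions that has no $\alpha$-EFX allocation for any $\alpha<\sqrt2$. Every single chore costs 1, and every nonempty bundle costs $1$, $\sqrt2$ or $2$. For $n=3$ one can take $m=3t+2$ for any integer $t\ge22$, and in particular $m=68$.
\end{theorem}

We take $m=n(t+1)-1$ chores. The costs will force one bundle to have size $t$ and all others to have size $t+1$. We then want each $t$-set to be costly for only one agent, while each $(t+1)$-set contains a costly $t$-set for every agent. The next lemma provides this.

\begin{lemma}\label{lem:labels}
Let $n\ge3$ and $m=n(t+1)-1$, where $t$ is sufficiently large in terms of $n$; for $n=3$ it suffices that $t\ge22$. Then each $t$-set $T\subseteq[m]$ can be given a label $\lambda(T)\in[n]$ so that, for every $(t+1)$-set $S\subseteq[m]$ and every $i\in[n]$, some $c\in S$ satisfies $\lambda(S\setminus c)=i$.
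\end{lemma}

\begin{proof}
Choose the labels independently and uniformly at random. For a $(t+1)$-set $S$, let $B_S$ be the event that some label is missing from its $t+1$ subsets of size $t$. Then $\Pr[B_S]\le n(1-1/n)^{t+1}$. The event $B_S$ is mutually independent of all $B_{S'}$ such that $S$ and $S'$ share no $t$-set. Exactly $(t+1)(m-t-1)$ sets $S'\ne S$ do share one with $S$. By Lemma~\ref{lem:lll}, it suffices that
\begin{equation}\label{eq:lll}
e\,n\,(1-1/n)^{t+1}\bigl((t+1)(m-t-1)+1\bigr)\le1 .
\end{equation}
For fixed $n$, the left side tends to 0 as $t$ grows. For $n=3$, inequality~\eqref{eq:lll} reads
\[
3e\,(2t^2+3t+2)\le(3/2)^{t+1}.
\]
At $t=22$ the left side is $3108e<8449$ and the right side exceeds $11222$. Each further increase of $t$ by 1 multiplies the left side by less than $3/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Take $t\ge2$, $m$ and $\lambda$ as in Lemma~\ref{lem:labels}. For nonempty $S$, define
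\begin{equation}\label{eq:three}
C_i(S)=\begin{cases}
2 & \text{if } |S|>t,\\
\sqrt2 & \text{if } |S|=t \text{ and } \lambda(S)=i,\\
1 & \text{otherwise.}
\end{cases}
\end{equation}
These functions are monotone. They are subadditive because every nonempty set costs between 1 and 2.

Let $X$ be an allocation and let $\alpha<\sqrt2$. Since $m<n(t+1)$, some agent $j$ has $|X_j|\le t$. We distinguish two cases.

\paragraph{Case A, some agent $i$ has $|X_i|\ge t+2$:} For any $c\in X_i$ we have
\[
C_i(X_i\setminus c)=2>\alpha\sqrt2\ge\alpha\,C_i(X_j).
\]

\paragraph{Case B, every bundle has at most $t+1$ chores:} As $m=n(t+1)-1$, we have $|X_j|=t$, and all other bundles have exactly $t+1$ chores. Since $n\ge3$, there is an agent $i\notin\{j,\lambda(X_j)\}$. For her, $C_i(X_j)=1$. By Lemma~\ref{lem:labels}, some $c\in X_i$ satisfies $\lambda(X_i\setminus c)=i$. Hence
\[
C_i(X_i\setminus c)=\sqrt2>\alpha=\alpha\,C_i(X_j).
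\]

In both cases $X$ is not $\alpha$-EFX.
\end{proof}

\subsection{Value Queries When an EFX Allocation Exists}

The three-agent algorithm of \citet{AADM24} uses polynomially many value queries. We show that no such algorithm can go below $\sqrt2$, even on instances where nonexistence is not an obstacle.

\begin{corollary}\label{cor:queries}
Let $\alpha<\sqrt2$, $t\ge22$ and $m=3t+2$. Suppose that a randomized algorithm makes at most $q$ value queries. Suppose also that it returns an $\alpha$-EFX allocation with probability at least $1/2$ on every instance with three subadditive agents and $m$ chores that has an EFX allocation. Then $q\ge\frac12\binom mt-3\ge\frac12 3^t-3$.
\end{corollary}

\begin{proof}
Let $I$ be the instance~\eqref{eq:three} with $n=3$. For a $t$-set $T$, obtain $I_T$ from $I$ by setting $C_i(T)=\sqrt2$ for all three agents. The costs remain monotone and subadditive. Giving $T$ to one agent and $t+1$ chores to each of the others is EFX in $I_T$: every bundle costs at least $\sqrt2$, and every bundle with one chore removed costs at most $\sqrt2$.

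If an allocation does not have $T$ as a bundle, then it is not $\alpha$-EFX in $I_T$. Indeed, in an inequality that it violates in $I$, the right side is unchanged and the left side has not decreased.

Choose $T$ uniformly at random and fix the random bits of the algorithm. On $I$, the algorithm queries at most $q$ sets and returns at most three bundles. If $T$ is none of these sets, then it runs in the same way on $I_T$ and fails. Its success probability is therefore at most $(q+3)/\binom mt$.
\end{proof}

\subsection{$\sqrt2$-EFX Existence When Costs Lie Within a Factor 2}

\begin{theorem}\label{thm:upper}
Let $n$ be arbitrary, and suppose that $C_i([m])\le2\min_{c}C_i(c)$ for every agent $i$. Then a $\sqrt2$-EFX allocation exists and can be computed in polynomial time using value queries.
\end{theorem}

The proof relies on a lemma about arbitrary monotone costs. Fix a threshold $\tau_i\ge0$ for each agent. Call a set $S$ \emph{heavy} for $i$ if $C_i(S)>\tau_i$, and \emph{safe} for $i$ if $C_i(S\setminus c)\le\tau_i$ for all $c\in S$. Sets that are not heavy are safe. So are inclusion-minimal heavy sets, singletons, and subsets of safe sets.

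\begin{lemma}\label{lem:threshold}
If $m\ge n$, one can compute in polynomial time an allocation without empty bundles in which, for every agent $i$, either $X_i$ is safe for $i$ or all other bundles are heavy for $i$.
\end{lemma}

\begin{proof}
We first allow empty bundles and any number of chores, and use induction on $n$. If $n=1$, give all chores to the only agent.

Let $n\ge2$. Repeatedly remove from the chores an inclusion-minimal set that is heavy for agent 1. Stop when $n$ sets have been removed or the remainder is not heavy for her. If $n$ sets were removed, call them $B_1,\dots,B_n$. Otherwise, let $B_1,\dots,B_n$ consist of the removed sets, the remainder, and as many empty sets as needed. In both cases all $n$ bundles are safe for agent 1. Join each agent to the bundles that are safe for her, and compute a maximum matching.

If the matching is perfect, assign the bundles accordingly. Chores are left over only if all $n$ bundles are heavy for agent 1. In that case we add the leftover chores to her bundle, and the claim holds.

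Otherwise, pick an unmatched bundle, and let $N$ be the set of agents that can be reached from it by alternating paths. Agent 1 belongs to $N$. By maximality, every agent in $N$ is matched, so $N\ne[n]$. Give the agents in $N$ their matched bundles, which are safe for them. An agent adjacent to one of these bundles is herself reachable. Hence these bundles are not safe, and therefore heavy, for all agents outside $N$. Applying the induction hypothesis to the agents outside $N$ and all unassigned chores completes the allocation.

It remains to remove empty bundles when $m\ge n$. An empty bundle is heavy for nobody, so if there is one, then every agent holds a safe bundle. Move a chore from a bundle with at least two chores to an empty bundle. All bundles remain safe for their owners, and we repeat until none is empty.

A minimal heavy set is found by deleting chores one at a time while the set stays heavy. Safety is tested with at most $m$ queries, and the recursion has depth at most $n$. So the running time is polynomial.
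\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $m<n$, give each agent at most one chore. Otherwise, let $a_i=\min_cC_i(c)$ and apply Lemma~\ref{lem:threshold} with $\tau_i=\sqrt2\,a_i$. Let $j\ne i$ and $c\in X_i$. If $X_i$ is safe for $i$, then $C_i(X_i\setminus c)\le\sqrt2\,a_i\le\sqrt2\,C_i(X_j)$, because $X_j$ is nonempty. If not, then $X_j$ is heavy for $i$, and $C_i(X_i\setminus c)\le2a_i<\sqrt2\,C_i(X_j)$.
\end{proof}

If each cost function takes at most two values on nonempty sets, then choosing $\tau_i$ as the smaller value gives an exact EFX allocation in the same way. So the three values in Theorem~\ref{thm:three} are the fewest that any counterexample can have.

\section{Optimality of the Factor 2 for EF$k$X with IDO Cost Functions}\label{sec:efkx}

In this section we show that the factor 2 for $(n-1)$-partial-IDO costs cannot be lowered by weakening EFX to EF$k$X.

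\begin{theorem}\label{thm:efkx}
Fix $k\ge1$. For all sufficiently large $n$ there is an instance with $n$ agents, $(k+2)n-1$ chores and 1-ratio-bounded XOS cost functions that has no $\alpha$-EF$k$X allocation for any $\alpha<2$. Moreover, every partial allocation that is $\alpha$-EF$k$X for some $\alpha<2$ leaves at least $n-O_k(\log n)$ chores unallocated.
\end{theorem}

\begin{corollary}\label{cor:efkx}
Fix $k\ge1$ and let the number of agents be unrestricted. The least $\alpha$ for which every subadditive $(n-1)$-partial-IDO instance has an $\alpha$-EF$k$X allocation is exactly 2. For general monotone costs, no finite $\alpha$ suffices.
\end{corollary}

We first prove two lemmas that are also used in Section~\ref{sec:sub}. Let $t\ge2$ and let $R$ be a set of $(t+1)n-1$ chores. Each agent $i$ will have her own coloring $\chi_i:R\to[t]$. A set $Y\subseteq R$ is \emph{rainbow} for $i$ if no two of its chores have the same color under $\chi_i$. In particular, a rainbow set has at most $t$ chores. Put
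\[
p=\frac{t!}{t^t},\qquad s=\left\lceil\frac1p\,\ln\bigl(2n|R|^t\bigr)\right\rceil=O_t(\log n).
\]

\begin{lemma}\label{lem:rainbow}
There are colorings $\chi_1,\dots,\chi_n$ with the following property. If $Y_1,\dots,Y_n\subseteq R$ are pairwise disjoint and at least $s$ of them have more than $t$ chores, then there are agents $i$ and $j$ such that $|Y_i|>t$ and $Y_j$ is rainbow for $i$.
\end{lemma}

\begin{proof}
Choose all colors $\chi_i(c)$ independently and uniformly at random. A fixed $t$-set is rainbow for a fixed agent with probability $p$.

A \emph{pattern} consists of a set $J\subseteq[n]$ with $1\le|J|\le n-s$ and pairwise disjoint $t$-sets $T_j\subseteq R$ for $j\in J$. Call it \emph{bad} if no $T_j$ is rainbow for any agent outside $J$. There are at most $(n|R|^t)^r$ patterns with $|J|=r$. For a fixed such pattern, the $r(n-r)$ events ``$T_j$ is rainbow for $i$'', where $j\in J$ and $i\notin J$, depend on disjoint sets of random choices. So the pattern is bad with probability $(1-p)^{r(n-r)}\le e^{-prs}$. The expected number of bad patterns is at most
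\[
\sum_{r=1}^{n-s}\bigl(n|R|^te^{-ps}\bigr)^r\le\sum_{r=1}^{n-s}2^{-r}<1 .
\]
Fix colorings without a bad pattern.

Given $Y_1,\dots,Y_n$ as in the statement, let $J=\{j:|Y_j|\le t\}$. Then $|J|\le n-s$, and $J\ne\emptyset$ because $|R|<(t+1)n$. Since $t|J|\le|R|$, the sets $Y_j$ with $j\in J$ can be extended to pairwise disjoint $t$-sets $T_j\subseteq R$. This pattern is not bad. So some $T_j$, and with it $Y_j$, is rainbow for some $i\notin J$.
\end{proof}

From now on we use these colorings.

\begin{lemma}\label{lem:count}
Let $X$ be a partial allocation of a set of chores that contains $R$, and let $L\ge0$. Suppose that every agent $i$ with $|X_i\cap R|>t$ has the following properties:
\begin{enumerate}
\item[(1)] no set $X_j\cap R$ is rainbow for $i$;
\item[(2)] $|X_i\cap R|\le L$.
\end{enumerate}
Then $X$ leaves at least $n-1-sL$ chores unallocated.
\end{lemma}

\begin{proof}
By property (1) and Lemma~\ref{lem:rainbow}, fewer than $s$ agents have more than $t$ chores from $R$. By property (2), at most $tn+sL$ of the $(t+1)n-1$ chores in $R$ are allocated.
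\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:efkx}]
Let $t=k+1$, let $R$ be the set of all chores, and define
\[
C_i(S)=\max_{b\in[t]}\,\bigl|\{c\in S:\chi_i(c)=b\}\bigr| .
\]
This function is XOS, and every single chore costs 1. Let $X$ be an $\alpha$-EF$k$X partial allocation with $\alpha<2$, and consider an agent $i$ with $|X_i|>t$.

Her bundle contains two chores of the same color and at least $k$ further chores. Removing $k$ of the further chores leaves a cost of at least 2. A rainbow bundle costs at most 1, so property (1) holds.

Since $|R|<(t+1)n$, some bundle $X_j$ has at most $t$ chores, and $C_i(X_j)\le t$. For any $k$-set $D\subseteq X_i$ we get
\[
\frac{|X_i|-k}{t}\le C_i(X_i\setminus D)\le\alpha\,C_i(X_j)<2t .
\]
So property (2) holds with $L=k+2t^2$. By Lemma~\ref{lem:count}, at least $n-O_k(\log n)$ chores are unallocated. This number is positive for large $n$.
\end{proof}

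\begin{proof}[Proof of Corollary~\ref{cor:efkx}]
The factor 2 is achievable by Theorem~\ref{thm:source}. No smaller factor is achievable, by Theorem~\ref{thm:efkx} and Lemma~\ref{lem:perturb}.

For the second claim, given $\alpha$, choose $K>\alpha$. In the instance of Theorem~\ref{thm:efkx}, replace $C_i(S)$ by $C_i'(S)=K^{C_i(S)}$ for nonempty $S$, and keep $C_i'(\emptyset)=0$. Since $C_i$ is integer-valued, $C_i(S)>C_i(T)$ implies $C_i'(S)>\alpha\,C_i'(T)$. An $\alpha$-EF$k$X allocation for the new costs would thus be EF$k$X for the old ones, which is impossible.
\end{proof}

\section{Lower Bounds for Submodular Ratio-Bounded Cost Functions}\label{sec:sub}

For additive costs, Theorem~\ref{thm:source} gives exact EFX when $\rho=1$, and a factor tending to 1 when $\rho$ is fixed and $m/n$ grows. In this section we show that both statements fail by a constant factor for submodular costs.

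\begin{theorem}\label{thm:sub}
For every $\alpha<4/3$ there is an $n_0$ with the following property. For all $n\ge n_0$, some instance with $n$ agents, $3n-1$ chores and 1-ratio-bounded submodular cost functions has no $\alpha$-EFX allocation.
\end{theorem}

\begin{theorem}\label{thm:ratio}
For every $\rho\ge1$ and $\alpha<\frac{8\rho}{6\rho+1}$ there is an $n_0$ with the following property. For all $n\ge n_0$ and all $m\ge3n$, some instance with $n$ agents, $m$ chores and $\rho$-ratio-bounded submodular cost functions has no $\alpha$-EFX allocation.
\end{theorem}

One construction gives both theorems. Take the set $R$ of $3n-1$ chores and the colorings of Lemma~\ref{lem:rainbow} for $t=2$. Call the chores in $R$ \emph{regular} and all other chores \emph{fillers}. For a parameter $h\in[0,4]$, define $g_i(S)$ by the following table.
\[
\begin{array}{l|cc}
S\cap R & S\text{ has no filler} & S\text{ has a filler}\\ \hline
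\text{empty} & 0 & h\\
\text{one chore} & 2 & 2+h/2\\
\text{a pair that is rainbow for } i & 3+h/4 & 3+h/4\\
\text{not rainbow for } i & 4 & 4
\end{array}
\]

\begin{lemma}\label{lem:submodular}
For every $h\in[0,4]$, the function $g_i$ is monotone and submodular.
\end{lemma}

\begin{proof}
The marginal cost of a filler is $h$ if $S$ is empty, $h/2$ if $S$ consists of one regular chore, and 0 otherwise. It is nonnegative and does not increase as $S$ grows.

The marginal cost of a regular chore $c\notin S$ is as follows.
\[
\begin{array}{l|cc}
S\cap R & S\text{ has no filler} & S\text{ has a filler}\\ \hline
\text{empty} & 2 & 2-h/2\\
\text{one chore, of the same color as } c & 2 & 2-h/2\\
\text{one chore, of the other color} & 1+h/4 & 1-h/4\\
\text{a rainbow pair} & 1-h/4 & 1-h/4\\
\text{not rainbow} & 0 & 0
\end{array}
\]
Since $0\le h\le4$, all entries are nonnegative, and they are nonincreasing from left to right and from top to bottom. Adding a filler to $S$ leads to the right-hand entry of the same row. Adding a regular chore leads to the same or a lower entry of the same column. So this marginal cost does not increase either.
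\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:sub} and~\ref{thm:ratio}]
For $\varepsilon\in(0,1]$, let
\[
C_i(S)=g_i(S)+\varepsilon\,|S\cap R| .
\]
For Theorem~\ref{thm:sub}, use no fillers and set $h=0$. Then every single chore costs $2+\varepsilon$. For Theorem~\ref{thm:ratio}, use $m-(3n-1)$ fillers and set $h=(2+\varepsilon)/\rho\le3$. Then a single chore costs $2+\varepsilon$ or $(2+\varepsilon)/\rho$, so $C_i$ is $\rho$-ratio-bounded. In both cases $C_i$ is monotone and submodular by Lemma~\ref{lem:submodular}.

As $\varepsilon\to0$, the ratio $(4+2\varepsilon)/(3+h/4+2\varepsilon)$ tends to $4/3$ in the first case and to $8\rho/(6\rho+1)$ in the second. We can therefore fix $\varepsilon$, independently of $n$ and $m$, so that
\begin{equation}\label{eq:gap}
4+2\varepsilon>\alpha\,(3+h/4+2\varepsilon).
\end{equation}

Let $X$ be an $\alpha$-EFX partial allocation, and consider an agent $i$ with at least three regular chores. Two of them have the same color under $\chi_i$. Let $c$ be a third one. Then $C_i(X_i\setminus c)\ge4+2\varepsilon$. If some $X_j\cap R$ were rainbow for $i$, we would have $C_i(X_j)\le3+h/4+2\varepsilon$, and by~\eqref{eq:gap} $X$ would not be $\alpha$-EFX. So property (1) of Lemma~\ref{lem:count} holds.

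Since $|R|<3n$, some agent $j$ has at most two regular chores. Hence
\[
\varepsilon\,\bigl(|X_i\cap R|-1\bigr)\le C_i(X_i\setminus c)\le\alpha\,C_i(X_j)\le\alpha\,(4+2\varepsilon)\le8 .
\]
So property (2) holds with $L=1+8/\varepsilon$. By Lemma~\ref{lem:count}, $X$ leaves at least $n-1-s(1+8/\varepsilon)$ chores unallocated, where $s=O(\log n)$. This number does not depend on $m$ and is positive for all sufficiently large $n$. Thus no $\alpha$-EFX allocation exists.
\end{proof}

\section{Conclusion and Future Work}

We showed that the 2-EFX guarantee for three subadditive agents cannot be improved below $\sqrt2$. With many agents, the factor 2 for identical orderings stays optimal for every EF$k$X, and submodular costs admit no guarantee below $4/3$.

We leave open whether $\sqrt2$ is the optimal factor for three subadditive agents. By Theorem~\ref{thm:upper}, a stronger lower bound needs an agent whose costs for nonempty bundles differ by more than a factor of 2. We also do not know whether $4/3$ is optimal for submodular IDO costs, where Theorem~\ref{thm:source} gives the upper bound 2. Our instances come from probabilistic arguments, and small explicit ones would be of interest. Finally, our results give no lower bound for tEFX, the transfer relaxation also studied by \citet{AADM24}.

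\appendix
\section{Non-degenerate Counterexamples with Identical Ordering}\label{app}

An instance is \emph{non-degenerate} if no agent assigns the same cost to two different sets. We use the standard perturbation by powers of two, as in \citet{AADM24}.

\begin{lemma}\label{lem:perturb}
Fix $\alpha$ and $k$, and suppose that an instance with 1-ratio-bounded cost functions has no $\alpha$-EF$k$X allocation. Then the same holds for a non-degenerate IDO instance with the same agents and chores. If the original cost functions are subadditive, XOS or submodular, then so are the new ones.
\end{lemma}

\begin{proof}
For $\delta>0$, let $C_i'(S)=C_i(S)+\delta\sum_{c\in S}2^c$. Adding a nonnegative additive function preserves monotonicity and each of the three classes. Since $C_i$ gives all single chores the same cost, every agent now has $C_i'(1)<\dots<C_i'(m)$.

If $S\ne T$ and $C_i(S)=C_i(T)$, then $C_i'(S)\ne C_i'(T)$ by the uniqueness of binary expansions. If $C_i(S)\ne C_i(T)$, the two costs remain different for small $\delta$. So the new instance is non-degenerate for small $\delta$.

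Finally, each allocation satisfies a strict inequality $C_i(X_i\setminus D)>\alpha\,C_i(X_j)$ for some $i\ne j$ and some $k$-set $D\subseteq X_i$. There are finitely many allocations, so all these inequalities persist for sufficiently small $\delta$.
\end{proof}

\end{document}
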